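# Worst-Case Loss of Constant and Piecewise Constant Capture Inputs for the Variable Height Inverted Pendulum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instantaneous capture input (ICI) of Liu, Chen, Wensing and Zhang stops the variable-height inverted pendulum (VHIP) with one constant input. This paper determines how much larger a push any controller can absorb, and how the gap closes when the input may have $N$ constant phases. We work on flat ground, without stepping, friction limits or kinematic limits. The limits on stiffness and stiffness-weighted center of pressure may be any compact convex set with stiffness ratio $\kappa$. Loss is the worst-case ratio of recoverable kinetic energies for pushes from standing. The loss of the ICI is exactly $(1+\sqrt\kappa)/2$. For fixed $\kappa$ and large $N$, the loss is $1+(1+o(1))(\operatorname{arcosh}\sqrt\kappa)^2/(12N^2)$. In three dimensions the two-phase loss is also found exactly, and it grows like $\kappa^{1/4}$. Once $N$ reaches the dimension $d\in\{2,3\}$, the loss is asymptotic to $\ln\kappa/(4(N-d+1))$ as $\kappa\to\infty$. All lower bounds come from explicit examples.

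## I. INTRODUCTION

A legged robot that has been pushed must decide quickly whether it can stop without taking a step. Capturability analysis [1] makes this decision on a simplified model. For the linear inverted pendulum, the capture point [2] settles the matter: if any admissible input stops the pendulum, then a constant one does.

The variable-height inverted pendulum (VHIP) adds the virtual leg stiffness as an input. With no upper limit on the stiffness, its capturable states were characterized for a point foot in [3] and for a finite foot in [4]. Height and force limits were studied in [5], and sums-of-squares approximations in [6]. For multi-contact, a fast test based on straight-line motion was given in [7].

Other work starts from the boundedness condition [8] and the time-varying divergent component of motion [9]. Caron and Mallein [10] derived closed-form viability conditions for a fixed center of pressure under two-sided stiffness limits. Caron et al. [11] characterized capture inputs by an integral condition and computed them with a piecewise constant stiffness. Liu et al. [12] then introduced the instantaneous capture input (ICI), the unique constant input that stops a given state. It yields an inner approximation of the capture basin, which they compared with an outer approximation. To our knowledge, the worst-case cost of restricting the input to one constant phase, or to $N$ of them, has not been determined.

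We study this cost for all convex input limits, including several contacts with separate stiffness limits. There are three results.

1. We find the exact worst-case loss of the ICI. The single-foot model of [12] is already the worst case.
2. We bound the loss of $N$ phases from both sides, and identify its leading constant as $N\to\infty$.
3. We show that the loss grows as a power of the stiffness ratio when there are fewer phases than dimensions, and logarithmically otherwise. The leading constants are sharp in both regimes.

## II. Problem Formulation

Let $d\in\{2,3\}$. The center of mass (CoM) is $c=(c_h,c_z)\in\mathbb R^{d-1}\times\mathbb R$, the zero moment point (ZMP) is $p\in\mathbb R^{d-1}$, and $\lambda$ is the stiffness. With $q=\lambda p$ and input $u=(q,\lambda)$, the VHIP on flat ground is

$$\ddot c=\lambda c-(q,0)-g e_z. \tag{1}$$

An input is admissible if it is measurable, keeps $c_z>0$, and takes values in a compact convex set

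$$\mathcal U\subset\mathbb R^{d-1}\times[\lambda^-,\lambda^+],\qquad 0<\lambda^-<\lambda^+ .$$

No other constraint is imposed. The single foot of [12] is the case $d=2$, $\lambda p^-\le q\le\lambda p^+$. Several contacts, each with its own convex sole and stiffness interval, give a Minkowski sum of such sets.

We rescale time so that $\lambda^-=1$, and write

$$\lambda^+=\kappa,\qquad \theta=\operatorname{arcosh}\sqrt\kappa,\qquad\text{so that}\quad \sinh^2\theta=\kappa-1 .$$

**Definition 1 (Capturable Velocities).** For $c_z>0$, let $V(c)$ be the set of velocities $v$ such that some admissible input makes the state $(c,v)$ converge to a state of rest. Let $V_N(c)$ be the subset for which the input can be chosen piecewise constant with at most $N$ phases. The switching times are free, and the last phase lasts forever.

A position $c$ is *standing* if some $u\in\mathcal U$ makes it an equilibrium of (1).

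**Definition 2 (Loss).** The loss of $N$ phases at a standing position $c$ is

$$\inf\{G\ge1: V(c)\subset\sqrt G\,V_N(c)\}.$$

Its supremum over all $\mathcal U$ and all standing $c$ is denoted by $G_{N,d}(\kappa)$.

Thus, in any direction of push, no controller can absorb more than $G_{N,d}$ times the kinetic energy that $N$ phases can absorb. Planar examples embed in space by setting $q_y=0$, so $G_{N,2}\le G_{N,3}$.

**Problem 1 (Loss of the ICI).** Determine $G_{1,d}(\kappa)$.

**Problem 2 (Loss of $N$ Phases).** Determine how $G_{N,d}(\kappa)$ depends on $N$, $d$ and $\kappa$.

Section III turns both problems into questions about two integrals. Sections IV and V address them in turn, and Section VI evaluates the results for the robot of [12].

## III. Capture Profiles for VHIP

### A. The ICI revisited

The ICI of a state $(c,v)$ is $\lambda=\omega^2$, $p=c_h+v_h/\omega$, where $\omega>0$ solves $c_z\omega^2+v_z\omega-g=0$ [12]. Let $\Omega$ be the set of states whose ICI belongs to $\mathcal U$. For a fixed initial position $c$, define the braking acceleration

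$$a(u)=(q,0)-\lambda c+ge_z .$$

The equations of the ICI say exactly that $v=a(u)/\sqrt\lambda$.

### B. Capture profiles

This formula extends to arbitrary inputs after a change of time variable.

**Definition 3 (Profile).** A profile is a measurable map $u:[0,I)\to\mathcal U$ with $0<I<\infty$. We associate with it

$$J=\int_0^I a(u(m))\,dm,\qquad Q=\int_0^I 2m\,\lambda(m)\,dm,\qquad \Lambda=\int_0^I\lambda(m)\,dm .$$

Its *velocity* is $J/\sqrt Q$. It is *$N$-step* if it is piecewise constant on at most $N$ intervals, and *sorted* if $\lambda$ is nonincreasing.

Dilating the domain of a profile does not change its velocity.

**Proposition 1 (Profile Representation).**

- (a) Every $v\in V(c)$ is the velocity of a profile, which can be chosen $N$-step if $v\in V_N(c)$.
- (b) If a profile has a limit as $m\uparrow I$, its velocity belongs to $V(c)$. The velocity of an $N$-step profile belongs to $V_N(c)$.
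- (c) If $c$ is standing and $v\in V_N(c)$, then $\sigma v\in V_N(c)$ for all $\sigma\in[0,1]$.

In particular, $V_1(c)$ is the slice of $\Omega$ at $c$. This and all later proofs are in the Appendix.

**Proposition 2 (Sorting).** Every profile can be replaced by a sorted one with the same $I$, $J$, $\Lambda$ and no larger $Q$. For a sorted profile with $I=\sinh\theta$, let $s(\ell)$ be the length of $\{\lambda>\ell\}$. Then

$$\lambda(m)=1+\int_1^\kappa \mathbf 1[m<s(\ell)]\,d\ell\ \ \text{a.e.},\qquad Q=\int_1^\kappa\big(1+s(\ell)^2\big)\,d\ell. \tag{2}$$

Together, the two propositions give a criterion for upper bounds.

> **(R)** Suppose that for every sorted profile there is an $N$-step profile with $J'=\sigma J$ for some $\sigma\ge1$, and $Q'\le GQ$. Then $G_{N,d}\le G$.

The simplest way to meet this criterion is to average over a well-chosen grid.

**Proposition 3 (Averaging).** Let $\varphi=\theta/(2N)$, and take a sorted profile with $I=\sinh\theta$. Replace it by its mean on each cell of the grid $m_j=\sinh(2j\varphi)$, $j=0,\dots,N$. Then $J'=J$ and $Q'\le Q\cosh^2\varphi$.

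**Remark 1.** Suppose that only the stiffness has $N$ phases, while the ZMP moves freely. Averaging $q$ over each phase of the profile changes neither $J$ nor $Q$, so the velocity still lies in $V_N(c)$. Our lower bounds therefore apply to every plan with $N$ stiffness phases, whatever its ankle strategy.

### C. Comparison to the boundedness condition

Parts (a) and (b) of Proposition 1 are a form of the boundedness condition of [10], [11], and we prove them for completeness. Those papers use the decaying solution $y$ of $\ddot y=\lambda y$ as the independent variable. We use $m=\int_0^t y$ instead. For fixed $I$, both $J$ and $Q$ are then affine in the input, which allows us to sort, average and mix capture inputs.

## IV. Loss of the ICI

Every capturable state can be brought into $\Omega$ by a bounded change of speed.

**Theorem 1.** For any $\mathcal U$ and any capturable state $(c,v)$, with $c$ standing or not, there is $\rho>0$ such that

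$$(c,v/\rho)\in\Omega,\qquad \frac{1+\kappa^{-1/2}}2\le\rho^2\le\frac{1+\kappa^{1/2}}2 .$$

Moreover, for $d=2,3$,

$$G_{1,d}(\kappa)=\frac{1+\sqrt\kappa}{2}.$$

This value is attained by a horizontal push on the single-foot model, standing at height $g/\sqrt{\lambda^-\lambda^+}$.

The proof replaces a profile by its mean. The theorem gives an outer approximation of the capture basin in terms of the ICI alone.

**Remark 2.** For a fixed center of pressure, the two constants can also be extracted by optimizing the viability conditions (23)–(24) of [10]. Theorem 1 shows that no convex coupling of the limits, and no number of contacts, makes them worse.

## V. Loss of Piecewise Constant Capture Inputs

With $k$ separately limited contacts, $k+1$ phases lose nothing at a standing position. To see this, split a profile among the contacts. Fix each center of pressure at its stiffness-weighted mean. Put each stiffness first at its upper limit and then at its lower limit, preserving its integral. This keeps $J$ and does not increase $Q$.

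Lower bounds for $N\ge2$ must therefore use richer input sets than the single foot of [12].

### A. Many phases

For general convex limits, no finite number of phases is enough.

**Theorem 2.** For $d=2,3$, all $\kappa>1$ and all $N\ge1$,

$$\frac{\theta}{2N}\coth\frac{\theta}{2N}\ \le\ G_{N,d}(\kappa)\ \le\ \cosh^2\frac{\theta}{2N}. \tag{3}$$

For fixed $\kappa$, the lower bound is asymptotically exact:

$$\lim_{N\to\infty}N^2\big(G_{N,d}(\kappa)-1\big)=\frac{\theta^2}{12}. \tag{4}$$

Hence $(1+o(1))\,\theta/\sqrt{12\varepsilon}$ phases are necessary and sufficient to guarantee a loss of at most $1+\varepsilon$, as $\varepsilon\to0$.

One planar example gives the lower bound for every $N$. It is a horizontal push with input set

$$q^2+(\kappa-\lambda)^2\le\kappa(\kappa-1),\qquad 1\le\lambda\le\kappa. \tag{5}$$

Proposition 3 alone would give $\theta^2/4$ in (4). The sharp constant comes from sampling the profile on randomly shifted grids, and then removing the randomness without changing $J$.

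### B. Two phases in three dimensions

The upper bound in (3) is exact for $N=1$ by Theorem 1. In space it is also exact for $N=2$.

**Theorem 3.** For all $\kappa>1$,

$$G_{2,3}(\kappa)=\cosh^2\frac\theta4=\frac12\left(1+\sqrt{\frac{1+\sqrt\kappa}{2}}\right).$$

This value is attained by a horizontal push on a pendulum with two contacts.

In the example, the two contacts should be unloaded at different times, and one switch cannot serve both.

### C. At least as many phases as dimensions

Theorems 1 and 3 cover all cases with $N<d$, and in each the loss has order $\kappa^{1/(2N)}$. The behavior changes at $N=d$.

**Theorem 4.** Let $d\in\{2,3\}$ and $N\ge d$. Then $G_{N,d}(\kappa)\le1+\frac14\ln\kappa$ for all $\kappa>1$. For fixed $N$,

$$\lim_{\kappa\to\infty}\frac{G_{N,d}(\kappa)}{\ln\kappa}=\frac1{4(N-d+1)}.$$

The proof explains the denominator. In the worst case, $d-1$ phases are spent on matching the direction of the push, and only the others contribute appreciably to forward braking. The push in this example has an upward component.

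## VI. Numerical Example

The Walker robot of [12] has $\lambda^-=12.25\,\mathrm s^{-2}$ and $\lambda^+=19.6\,\mathrm s^{-2}$, so $\kappa=1.6$. Theorems 1–3 give the following rounded values, valid for the worst convex input set with this stiffness range.

| $N$ | Lower bound on $G_{N,d}$ | Upper bound on $G_{N,d}$ |
|---|---|---|
| 1 | 1.1325 | 1.1325 |
| 2 | 1.0106 ($d=2$), 1.0321 ($d=3$) | 1.0321 |
| 3 | 1.0047 | 1.0142 |
| 10 | 1.0004 | 1.0013 |

From standing, no controller can therefore exceed the push speed certified by the ICI by more than 6.42%, in any direction.

Consider the forward push of [12], with $c=(0,0.6\,\mathrm m)$, $p^+=0.14\,\mathrm m$ and $g=9.8\,\mathrm{m/s^2}$. The ICI certifies $0.5658$ m/s. The outer approximation of [12] gives $p^+\sqrt{\lambda^+}\approx0.6198$ m/s (reported there as $0.6261$). Theorem 1 lowers this to $0.6021$ m/s. For comparison, take the profile on $[0,1)$ with $p=p^+$ whose stiffness drops from $\lambda^+$ to $\lambda^-$ at $m=5/9$. It captures a horizontal push of $0.6001$ m/s.

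## VII. Conclusion

Under convex input limits on flat ground, the ICI gives up at most a factor $(1+\sqrt\kappa)/2$ in the energy recoverable from standing, and this factor is attained. Further phases reduce the excess at the rate $N^{-2}$. For wide stiffness ranges, the loss becomes logarithmic exactly when the number of phases reaches the dimension. For $N\ge d$ we have given bounds and two sharp asymptotic formulas, while the exact value at finite $N$ and $\kappa$ remains open.

## Appendix

In all examples the CoM starts at $c=(0,h)$. The horizontal part of $J$ is then $\int q$, and $J_z=gI-h\Lambda$. Primes denote the quantities of a second profile.

### A. Proof of Proposition 1

Let $e(t)=c(t)-c(0)$, so that $\ddot e=\lambda e-a(u)$. If $\ddot y=\lambda y$ and $y(0)=1$, then

$$y\dot e-\dot ye=v-\int_0^t y\,a(u)\,dt'. \tag{6}$$

(a) The interval $[1,\sqrt\kappa]$ is invariant in backward time for $\dot\omega=\omega^2-\lambda$. Solve this equation backward from $\omega(T)=1$ and let $T\to\infty$. By the Arzelà–Ascoli theorem, we obtain a solution on $[0,\infty)$ with values in that interval.

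The function $y=\exp(-\int_0^t\omega)$ satisfies $\ddot y=\lambda y$, and $y,\dot y$ decay exponentially. Reparametrize the input by $m=\int_0^ty$. This gives a profile with the same number of phases. Since $e$ and $\dot e$ are bounded, (6) gives $v=J$. Integration by parts gives

$$Q=\int_0^\infty2m\ddot y\,dt=-\int_0^\infty2y\dot y\,dt=1 .$$

(b) Dilate the profile so that $Q=1$, and set

$$P(m)=\int_m^I\lambda,\qquad Y(m)=\Big(2\int_m^IP\Big)^{1/2}.$$

Then $Y(0)=1$ and $I-m\le Y\le\sqrt\kappa\,(I-m)$. So the solution of $\dot m=Y(m)$, $m(0)=0$, increases to $I$ without reaching it. The function $y=Y(m(t))$ satisfies $\dot y=-P$ and $\ddot y=\lambda y$.

Apply the input $u(m(t))$ with $v=J$. By (6),

$$\dot e=-\frac PY\,e+\frac1Y\int_m^Ia .$$

If $(\lambda,a)\to(\lambda_\infty,a_\infty)$, then $P/Y\to\sqrt{\lambda_\infty}$ and the last term tends to $a_\infty/\sqrt{\lambda_\infty}$. Hence $e\to a_\infty/\lambda_\infty$ and $\dot e\to0$.

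It remains to check the height. At a first zero of $c_z$ we would have $\dot c_z\le0$. Since $\ddot c_z\le-g$ while $c_z\le0$, this would force $c_z\to-\infty$, contrary to convergence.

(c) Let $u^\circ\in\mathcal U$ satisfy $a(u^\circ)=0$, and let $u$ be an $N$-step profile with velocity $v$. For $\eta\in[0,1]$, the profile $(1-\eta)u+\eta u^\circ$ is $N$-step. Its velocity is a nonnegative multiple of $v$ and moves continuously from $v$ to $0$. ∎

### B. Proof of Proposition 2

Let $\lambda^*$ be the nonincreasing rearrangement of $\lambda$. With $m$ uniform on $[0,I)$, let $F(\ell)=\mathbb E[u\mid\lambda=\ell]$. By convexity, $F(\lambda^*(m))$ is a point of $\mathcal U$ with stiffness $\lambda^*(m)$ for almost every $m$. On the remaining null set, use the point of least norm in $\mathcal U$ with that stiffness.

The resulting profile is sorted and has the same integral as $u$, hence the same $J$ and $\Lambda$. For every profile,

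$$Q=I^2+\int_1^\kappa\int_{\{\lambda>\ell\}}2m\,dm\,d\ell\ \ge\ I^2+\int_1^\kappa s(\ell)^2\,d\ell,$$

with equality if it is sorted. Rearrangement preserves $s(\ell)$, so it does not increase $Q$. The first formula in (2) is the layer-cake formula, and the second follows from $I^2=\kappa-1$. ∎

### C. Proof of Proposition 3

The means lie in $\mathcal U$, and averaging preserves $J$. Let $B$ be the piecewise linear interpolant of $s^2$ at the nodes $m_j$. On $[m_{j-1},m_j]$ we have $B(s)=(m_{j-1}+m_j)s-m_{j-1}m_j$. With $r=(2j-1)\varphi$,

$$m_{j-1}+m_j=2\sinh r\cosh\varphi,\qquad m_{j-1}m_j=\sinh^2r-\sinh^2\varphi .$$

Therefore

$$1+B(s)=(1+s^2)\cosh^2\varphi-\big(s\cosh\varphi-\sinh((2j-1)\varphi)\big)^2. \tag{7}$$

The slope of $B$ on each cell is the mean of $2m$ there. By (2) and (7),

$$Q'=\int_0^I\lambda\,dB=\int_1^\kappa\big(1+B(s(\ell))\big)\,d\ell\le Q\cosh^2\varphi .\qquad∎$$

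### D. Proof of Theorem 1

Put $G=\cosh^2(\theta/2)=(1+\sqrt\kappa)/2$, and take a profile with velocity $v$. Its mean, viewed as a constant profile on $[0,I)$, has $J'=J$ and $Q'=I\Lambda$. Thus $(c,v/\rho)\in\Omega$ with $\rho^2=I\Lambda/Q$.

Propositions 2 and 3 with $N=1$ give $I\Lambda\le GQ$ for every profile. Applied to the reversed profile $u(I-m)$, this reads $I\Lambda\le G(2I\Lambda-Q)$. Hence

$$\frac{1+\kappa^{-1/2}}2=\frac G{2G-1}\le\rho^2\le G,$$

and Proposition 1(c) gives $G_{1,d}\le G$.

For sharpness, take the single foot with $p^-\le0<p^+$ and $g/h=\sqrt\kappa$. On $[0,\sinh\theta)$, use $p=p^+$, with $\lambda=\kappa$ for $m<\tanh(\theta/2)$ and $\lambda=1$ afterward. Then

$$\Lambda=\sinh\theta\cosh\theta=\sqrt\kappa\,I,\qquad Q=\sinh^2\theta\,\big(1+\tanh^2(\theta/2)\big)=I\Lambda/G .$$

So $v_z=0$ and $v_x^2=(p^+)^2\Lambda^2/Q=G\,(p^+)^2\sqrt\kappa$. A forward horizontal velocity in $V_1(c)$ satisfies $v_x^2\le(p^+)^2\sqrt\kappa$. ∎

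### E. Proof of the bounds (3) in Theorem 2

The upper bound follows from Proposition 3 and (R).

For the lower bound, use the set (5) with $g/h=\sqrt\kappa$. The input $(0,\sqrt\kappa)$ makes $c$ standing. With $C=\sinh\theta\cosh\theta$, the boundary arc with $q>0$ is

$$\hat q(r)=\frac C{\cosh r},\qquad \hat\lambda(r)=\kappa-C\tanh r=\frac{\cosh\theta\,\cosh(\theta-r)}{\cosh r},\qquad 0\le r\le\theta .$$

Consider the profile with value $(\hat q(r),\hat\lambda(r))$ at $m=\sinh r$. Direct integration gives

$$J_x=C\theta,\qquad \Lambda=C=\sqrt\kappa\,I,\qquad Q=C^2-2C\int_0^\theta\sinh^2r\,dr=C\theta .$$

So a horizontal push with $v_x^2=C\theta$ is capturable.

Now take an $N$-step profile with values $(q_j,\lambda_j)$, with $Q=1$ and $J_x=\nu>0$. Substituting $z=\nu m$ gives

$$\nu^2=2\nu J_x-\nu^2Q\le2\int_0^\infty\max_j\,(q_j-\lambda_jz)_+\,dz .$$

The right side cannot decrease if we raise some $q_j$ or add further values. So we may assume $(q_j,\lambda_j)=(\hat q(r_j),\hat\lambda(r_j))$ with $r_1<\dots<r_N$.

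Put $q_{N+1}=\lambda_{N+1}=0$, and write $\Delta q_j=q_j-q_{j+1}>0$ and $\Delta\lambda_j=\lambda_j-\lambda_{j+1}>0$. By telescoping, the integrand is at most $\sum_j(\Delta q_j-z\Delta\lambda_j)_+$. Hence

$$\nu^2\le\sum_{j=1}^N\frac{(\Delta q_j)^2}{\Delta\lambda_j}.$$

For $j<N$, let $\delta_j=r_{j+1}-r_j$. Then

$$(\Delta q_j)^2+(\Delta\lambda_j)^2=\frac{2C^2(\cosh\delta_j-1)}{\cosh r_j\cosh r_{j+1}},\qquad \Delta\lambda_j=\frac{C\sinh\delta_j}{\cosh r_j\cosh r_{j+1}} .$$

So the $j$-th term equals $2C\tanh(\delta_j/2)-C(\tanh r_{j+1}-\tanh r_j)$. The last term is $q_N^2/\lambda_N=C\tanh r_N+C\tanh(\theta-r_N)$. Summing,

$$\nu^2\le C\Big(\tanh r_1+2\sum_{j<N}\tanh\frac{\delta_j}2+\tanh(\theta-r_N)\Big)\le2NC\tanh\frac\theta{2N}.$$

The last step uses the concavity of $\tanh$ on $2N$ nonnegative arguments with sum $\theta$. Dividing $C\theta$ by this bound proves (3). ∎

### F. Proof of the limit (4) in Theorem 2

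We use the standard linear programming form of the Shapley–Folkman argument [13].

**Lemma 1.** Let $X_i\subset\mathbb R^{k+1}$ and $x_i\in\operatorname{conv}X_i$ for $i=1,\dots,n$. There are convex combinations $x_i'$ of points of $X_i$, using at most $n+k$ points in total, such that $\sum x_i'$ has the same first $k$ coordinates as $\sum x_i$ and no larger last coordinate.

*Proof.* Write each $x_i$ as a finite convex combination. Minimize the last coordinate of the sum over nonnegative weights on these points, subject to the $n$ normalizations and the $k$ coordinate equations. An optimal vertex has at most $n+k$ nonzero weights. ∎

We also use the fact that the mean of a bounded random vector lies in the convex hull of its range. The averaging over shifts below follows a classical idea from polygonal approximation [14].

The lower bound in (3) equals $1+\theta^2/(12N^2)+O(N^{-4})$, so only a matching upper bound is needed. Take a sorted profile with $I=\sinh\theta$. Cut its domain into $n$ blocks at the points $\sinh(i\theta/n)$.

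*Random step functions.* On a block $[\alpha,\beta)$, put $\Delta=(\beta-\alpha)/n$. For $\zeta\in[0,1]$, define $u^\zeta$ from left to right as follows.

- The first piece has length $\zeta\Delta$. Its two halves carry the means of $u$ over the two halves of $[\alpha,\alpha+\Delta/2]$.
- Next come $n-1$ cells of length $\Delta$. Each carries the value of $u$ at its midpoint.
- The last piece has length $(1-\zeta)\Delta$. Its two halves carry the means of $u$ over the two halves of $[\beta-\Delta/2,\beta]$.

This function has at most $n+3$ steps. Let $\zeta$ be uniform. The midpoints then sweep $[\alpha+\Delta/2,\beta-\Delta/2]$ uniformly. So the expected integrals of $u^\zeta$ and of $2m\lambda^\zeta$ over the middle cells equal those of $u$ and $2m\lambda$ over that interval. The expected integral of $u^\zeta$ over each end piece equals that of $u$ over the corresponding interval of length $\Delta/2$. In particular, $J$ is preserved in expectation.

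*The excess in $Q$.* The expected increase of $\int_\alpha^\beta2m\lambda$ is linear in $\lambda$, and it vanishes if $\lambda$ is constant on the block. By (2), it suffices to compute it for $\mathbf 1[m<s]$ with $s$ in the block.

First let $s=\alpha+\eta\Delta/2$ with $\eta\in[0,1]$. Since the expected integral is preserved, we may replace the weight $2m$ by $2(m-\alpha)$. The weighted integral is $\eta^2\Delta^2/4$ before the replacement of the profile, and $\zeta^2\Delta^2\max\{\eta/2,(3\eta-1)/2\}$ after it. As $\mathbb E\zeta^2=1/3$, the excess is $\Delta^2\psi(\eta)$, where

$$\psi(\eta)=\begin{cases}\eta/6-\eta^2/4,&\eta\le1/2,\\ 1/12-(1-\eta)^2/4,&\eta\ge1/2.\end{cases}$$

Note that $\psi\le1/12$. For $s$ in the middle interval, the excess is $\Delta^2\psi(1)=\Delta^2/12$. For $s=\beta-\eta\Delta/2$, reflect the block and pass to the complementary indicator. Each operation changes the sign of the excess, so it is again $\Delta^2\psi(\eta)$.

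For every $s$ in the $i$-th block,

$$\Delta\le\frac\theta{n^2}\cosh\frac{i\theta}n\le\frac{\theta e^{\theta/n}}{n^2}\sqrt{1+s^2}.$$

Integrating over $\ell$ and using (2), we obtain

$$\mathbb E\,Q'\le\Big(1+\frac{\theta^2e^{2\theta/n}}{12n^4}\Big)Q. \tag{8}$$

*Removing the randomness.* Let $X_i\subset\mathbb R^{d+1}$ be the set of contributions of the $i$-th block to $(J',Q')$ as $\zeta$ varies, and let $x_i$ be their mean. Apply Lemma 1 with $k=d$. On each block, form the corresponding pointwise convex combination of the functions $u^\zeta$.

The resulting profile has $J'=J$, and its $Q'$ is at most the right side of (8). It has at most $(n+d)(n+3)\le(n+3)^2$ steps. Taking $n=\lfloor\sqrt N\rfloor-3$ and applying (R) proves (4). ∎

### G. Proof of Theorem 3

The upper bound is (3). For the lower bound, put

$$\varphi=\theta/4,\qquad w_1=\sqrt\kappa-1,\qquad w_2=\kappa-\sqrt\kappa=\sqrt\kappa\,w_1 .$$

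Contact 1 is the segment from $0$ to $e_x$, with stiffness $\lambda_1=1+w_1f_1$. Contact 2 is the point $e_y$, with stiffness $\lambda_2=w_2f_2$. Here $f_1,f_2\in[0,1]$. Thus $0\le q_x\le\lambda_1$, $q_y=\lambda_2$ and $\lambda=\lambda_1+\lambda_2\in[1,\kappa]$. Let $g/h=\sqrt\kappa$. The choice $f_1=1$, $f_2=0$, $q_x=0$ makes $c$ standing.

For any profile, write $s_i=\int f_i$. Then

$$J_x\le I+w_1s_1,\qquad J_y=w_2s_2,\qquad J_z/h=w_1(I-s_1)-w_2s_2. \tag{9}$$

*The reference push.* Take $q_x=\lambda_1$ and $f_i=\mathbf 1[m<s_i]$, with

$$I=\sinh4\varphi,\qquad s_1=\frac{\sinh3\varphi}{\cosh\varphi},\qquad s_2=\frac{\sinh\varphi}{\cosh\varphi}.$$

Then $s_2<\sinh2\varphi<s_1$, and $I-s_1=s_2\cosh4\varphi=\sqrt\kappa\,s_2$. Hence $J_z=0$, and the first relation in (9) is an equality. Since $I^2=w_1+w_2$, we also have $Q=\sum_iw_i(1+s_i^2)$.

*Two-step profiles.* Take a two-step profile whose velocity is a positive multiple of $J$, and dilate it so that $J'=J$. By (9),

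$$s_2'=s_2,\qquad s_1'=s_1+\delta,\qquad I'=I+\delta\qquad\text{for some }\delta\ge0 .$$

Let $\mu$ be its break point. Since $f_i'$ is constant on each step and lies in $[0,1]$,

$$\int_0^{I'}2mf_i'\,dm=\mu s_i'+I'\int_\mu^{I'}f_i'\,dm\ \ge\ \mu s_i'+I'(s_i'-\mu)_+ .$$

Consequently

$$Q'\ge F_\delta(\mu):=I'^2+\sum_iw_i\big(\mu s_i'+I'(s_i'-\mu)_+\big).$$

The function $F_\delta$ is convex. Its slope on $(s_2,s_1')$ is $w_2s_2-w_1(I'-s_1')=0$, so it is minimal on that interval. The minimum is $F_\delta(s_1')=I'^2+s_1'(w_1s_1'+w_2s_2)$, which increases with $\delta$. Therefore

$$Q'\ge F_0(\sinh2\varphi)=\sum_iw_i\big(1+B(s_i)\big),$$

where $B$ is the interpolant of Appendix C for $N=2$. The square in (7) vanishes at $s_2$ and at $s_1$. Thus $Q'\ge Q\cosh^2\varphi$, which is the required lower bound. ∎

### H. Proof of Theorem 4

Put $n=N-d+1$.

**Upper bound.** Take a sorted profile. We may assume $J\ne0$, since $0\in V_N(c)$ at a standing position. Let $\tau=\frac12\ln\lambda$, and let $\pi$ be the image of the measure $\sqrt\lambda\,dm$ under $m\mapsto\tau(m)$.

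For finite signed measures on $\mathbb R$, define

$$\langle\mu,\nu\rangle=\iint e^{-|\tau-\tau'|}\,d\mu(\tau)\,d\nu(\tau').$$

This is an inner product, because the kernel has a positive Fourier transform. Every sorted profile satisfies

$$Q=\iint\min\{\lambda(m),\lambda(m')\}\,dm\,dm'=\|\pi\|^2. \tag{10}$$

*Weights.* Partition $[0,\frac12\ln\kappa]$ into $n$ intervals $T_j$ of length $b=\ln\kappa/(2n)$, with endpoints $\tau_{j-1},\tau_j$. Let $\pi_j$ be the restriction of $\pi$ to $T_j$. For a parameter $W>0$, define

$$w(\tau)=1+We^{-(\tau-\tau_{j-1})}+We^{-(\tau_j-\tau)}\ \text{ on }T_j,\qquad L_j=\int w\,d\pi_j .$$

If $\tau<\tau'$ lie in different intervals $T_j$ and $T_{j'}$, then

$$e^{-|\tau-\tau'|}\le e^{-(\tau_j-\tau)}e^{-(\tau'-\tau_{j'-1})}\le w(\tau)w(\tau')/W^2. \tag{11}$$

Let $\mu_j$ be half the sum of Lebesgue measure on $T_j$ and unit masses at its two endpoints. Direct integration gives $\int e^{-|\tau-\tau'|}d\mu_j(\tau')=1$ on the closure of $T_j$. Hence $\|\mu_j\|^2=1+b/2$, and

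$$L_j=\langle\pi_j,\ \mu_j+W\delta_{\tau_{j-1}}+W\delta_{\tau_j}\rangle\le\big(\sqrt{1+b/2}+2W\big)\|\pi_j\| .$$

The kernel is positive, so $\sum_j\|\pi_j\|^2\le\|\pi\|^2$. Thus

$$\sum_jL_j^2\le\big(\sqrt{1+b/2}+2W\big)^2Q. \tag{12}$$

*Selecting $N$ values.* Discard the intervals with $L_j=0$. For the others, let

$$x_j=\int_{\{\tau(m)\in T_j\}}a\,dm,\qquad X_j=\Big\{\frac{L_j\,a(u(m))}{w(\tau(m))\sqrt{\lambda(m)}}:\ \tau(m)\in T_j\Big\}.$$

Averaging with the probability measure $w\sqrt\lambda\,dm/L_j$ shows that $x_j\in\operatorname{conv}X_j$. Also $\sum_j x_j=J$.

Apply Lemma 1 with $k=d-1$ and the last coordinate axis along $-J$. It selects at most $n+d-1=N$ values $u(m_i)$, with weights $\gamma_i$ that sum to one within each $T_j$. If $\tau(m_i)\in T_j$, give the value $u(m_i)$ a step of length

$$\frac{\gamma_iL_j}{w(\tau(m_i))\sqrt{\lambda(m_i)}},$$

and arrange the steps in order of decreasing stiffness. Then $J'=\sigma J$ with $\sigma\ge1$. By (10), (11) and $w\ge1$,

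$$Q'\le\sum_jL_j^2+\frac1{W^2}\sum_{j\ne j'}L_jL_{j'}\le\Big(1+\frac{n-1}{W^2}\Big)\sum_jL_j^2 .$$

With (12) and (R), this gives

$$G_{N,d}\le\Big(1+\frac{n-1}{W^2}\Big)\Big(\sqrt{1+\frac{\ln\kappa}{4n}}+2W\Big)^2 .$$

For $N=d$, letting $W\to0$ gives $1+\frac14\ln\kappa$, which also bounds the loss for larger $N$. For fixed $N$, the choice $W=(\ln\kappa)^{1/4}$ gives $(1+o(1))\ln\kappa/(4n)$.

**Lower bound.** Let $\kappa$ be large, put $K=1+\ln\kappa$, and define the concave function

$$A(\lambda)=\min\{\lambda/K^2,\ \sqrt\lambda,\ \sqrt\kappa/K^2\}.$$

Let $\mathcal U$ be given by $1\le\lambda\le\kappa$ and $|q_x|\le A(\lambda)$, together with $|q_y|\le\lambda$ if $d=3$. Let $g/h=\kappa$, so that the input $(0,\kappa)$ makes $c$ standing.

On $[0,1)$, take $\lambda=\min\{\kappa,m^{-2}\}$ and $q_x=A(\lambda)$, with $q_y=\lambda$ if $d=3$. Then $Q=K$ and $\Lambda=2\sqrt\kappa-1$. Since $A(\lambda)=1/m$ whenever $K^2\le1/m\le\sqrt\kappa/K^2$,

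$$J_x\ge\tfrac12\ln\kappa-4\ln K,\qquad J_z=g(1-\Lambda/\kappa)\ge g/2,\qquad J_y\ge\sqrt\kappa\ \ (d=3).$$

The velocity $v=J/\sqrt K$ is capturable. We claim that $\sigma v\in V_N(c)$ with $\sigma>0$ implies $\sigma^2\le(4n+o(1))/\ln\kappa$. This is immediate if $\sigma^2<1/K$. Otherwise, take an $N$-step profile with $Q'=1$ and $J'=\sigma v$. Then $J'\ge J/K$ in each coordinate.

- *One step is soft.* We have $gI'\ge J_z'\ge g/(2K)$ and $\lambda_{\min}I'^2\le Q'=1$. So some step has $\lambda\le4K^2$, and there $A(\lambda)^2/\lambda\le4/K^2$.
- *If $d=3$, another step is stiff.* We have $\Lambda'\ge J_y'\ge\sqrt\kappa/K$. Also $\Lambda'^2=\int2\lambda'(m)\big(\int_0^m\lambda'\big)dm\le\lambda_{\max}Q'$. So some step has $\lambda\ge\kappa/K^2>4K^2$, and there $A(\lambda)^2/\lambda\le1/K^2$.

At most $n$ steps remain, and each has $A(\lambda)^2/\lambda\le1$. Let $m_j$ be the break points and $\lambda_j$ the stiffness values. Since $(m_j-m_{j-1})^2\le m_j^2-m_{j-1}^2$, the Cauchy–Schwarz inequality gives

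$$J_x'^2\le\Big(\sum_j\frac{A(\lambda_j)^2}{\lambda_j}\Big)\Big(\sum_j\lambda_j(m_j-m_{j-1})^2\Big)\le n+\frac5{K^2}.$$

Therefore $\sigma^2=KJ_x'^2/J_x^2\le(4n+o(1))/\ln\kappa$, as claimed. It follows that $G_{N,d}\ge(1-o(1))\ln\kappa/(4n)$. ∎
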